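# Short Proofs for the Projected Gaussian Markov Improvement Algorithm

Claude

*Autonomous unpublished manuscript*

This article gives short proofs of the two theorems behind the projected Gaussian Markov improvement algorithm (pGMIA) of Li and Song. The first bounds the error of a sparse approximation to the region-layer precision matrix. We derive it from one matrix identity and obtain a smaller bound. The second asserts almost sure convergence to a global optimum. We derive it by passing to the limit in the sampling rule and observing that a Gaussian variable that is bounded below is constant. The same lemma serves every layer. For the algorithm as published, the hypothesis of the convergence theorem makes the projection eventually constant. We also examine a broader reading, in which the projection keeps changing while the hyperparameters are frozen. There, convergence holds if the objective has no ties or if one variance estimate is given a positive floor, and a nine-point example shows that it can fail otherwise.

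CCS Concepts: • **Theory of computation → Discrete optimization**; **Bayesian analysis**

Additional Key Words and Phrases: Gaussian Markov random field, complete expected improvement, projection, global convergence

## 1 INTRODUCTION

In **discrete optimization via simulation (DOvS)**, one minimizes a function over a finite set using noisy evaluations. When the set is a box in the integer lattice, a **Gaussian Markov random field (GMRF)** is a convenient prior for the function because its precision matrix is sparse. Salemi et al. [2019] combine this prior with the **complete expected improvement (CEI)** criterion and prove that the resulting algorithm converges. For high-dimensional boxes, Avci et al. [n.d.] use a sum of low-dimensional GMRFs. Li and Song [2024] instead group the solutions into regions by a coordinate projection, and their **pGMIA** applies CEI first among the regions and then inside the chosen ones.

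Li and Song establish two theorems. Their Theorem 2.1 justifies a sparse prior for the region averages, and their Theorem 4.1 gives global convergence. The proofs are in a supplement that we have not seen, so our comparisons are with the published statements. We know of no other proof of either theorem.

Several ideas used below come from earlier work. Showing that every solution is simulated infinitely often is the plan followed by Salemi et al. [2019]. Frazier et al. [2009] and Bect et al. [2019] prove consistency of related policies by studying a limiting posterior at which the sampling criterion vanishes. Their results concern an objective drawn from the prior, whereas here the objective is fixed, the noise may be non-Gaussian, and its variance is estimated. Controlling an aggregation error by the residual between a matrix and its aggregated version is familiar for Markov chains; see Michel and Siegle [2024]. Yarotsky [2013] gives examples of inconsistency of expected improvement on a continuous domain, by a mechanism different from ours.

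In this article, we prove both theorems using only linear algebra, Gaussian conditioning, and the strong law of large numbers. The approximation proof computes no entry of the inverse precision matrix and does not separate boundary nodes from interior nodes. The convergence proof needs no bounds on posterior means or variances and does not use the closed form of CEI.

Section 2 states the approximation theorem. Section 3 describes the algorithm and states the convergence results, and Section 4 concludes. The two proofs are Appendices A and B. Appendices C and D concern extensions and are not needed for them.

## 2 GAUSSIAN MARKOV RANDOM FIELDS FOR DOVS

The problem is to minimize $y(\mathbf x)=\mathrm E[Y(\mathbf x)]$ over $\mathscr X=\prod_{i=1}^d\{1,\dots,k_i\}$. Each solution $\mathbf x$ has a sequence $Y_1(\mathbf x),Y_2(\mathbf x),\dots$ of i.i.d. replications, which simulation reveals in order.

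### 2.1 Single-layer GMRF

Let $\theta_0>0$ and $\theta_1,\dots,\theta_d\ge0$, with $c_1\triangleq\sum_{i=1}^d\theta_i<1/2$. Let $\mathbf W$ be the weighted adjacency matrix of $\mathscr X$. Its $(\mathbf x,\mathbf x')$ entry is $\theta_i$ if $\mathbf x-\mathbf x'=\pm\mathbf e_i$, and all its other entries are zero. The single-layer GMRF has constant mean $\beta$ and precision matrix $\mathbf Q=\theta_0(\mathbf I-\mathbf W)$. Since $\mathbf W$ is nonnegative with row sums at most $2c_1<1$, we have $\theta_0\mathbf Q^{-1}=\sum_{j\ge0}\mathbf W^j$.

### 2.2 Projected GMRF

A projection $\mathscr P$ splits the dimensions into solution-layer dimensions, labeled $1,\dots,d_1$, and region-layer dimensions, labeled $d_1+1,\dots,d$. A *region* is the set of solutions with given region-layer coordinates. There are $K_r=\prod_{i>d_1}k_i$ regions, each of size $K_s=\prod_{i\le d_1}k_i$. Listing the solutions region by region gives

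$$\mathbf W=\mathbf I_{K_r}\otimes\mathbf A+\mathbf H\otimes\mathbf I_{K_s},$$

where $\mathbf A$ and $\mathbf H$ are the weighted adjacency matrices of the solution-layer and region-layer grids. Define

$$\mathbf P=\mathbf I_{K_r}\otimes\mathbf 1_{K_s}^\top,\qquad \mathbf C=K_s^{-2}\mathbf P\mathbf Q^{-1}\mathbf P^\top,\qquad \mathbf T=\mathbf P\mathbf Q\mathbf P^\top .$$

Then $\mathbf C$ is the covariance matrix of the region averages, and the sparse matrix $\mathbf T$ is the proposed substitute for $\mathbf C^{-1}$. Put $k_{\min}=\min_{i\le d_1}k_i$, $a_1=\sum_{i=1}^{d_1}\theta_i$, and $c_2=\max\{2a_1,\theta_{d_1+1},\dots,\theta_d\}$.

**THEOREM 2.1.** *The matrices $\mathbf C$ and $\mathbf T$ commute and, element-wise,*

$$|\mathbf C\mathbf T-\mathbf I_{K_r}|\le\frac{c_2^2}{k_{\min}}\mathbf I_{K_r}+\frac{2a_1c_1c_2}{1-2c_1}\cdot\frac{2}{k_{\min}}\,\mathbf 1_{K_r\times K_r}.\tag{1}$$

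The proof is in Appendix A. Li and Song assume that every $k_i>2$ and state the strict upper bound

$$\frac{4c_2^2}{k_{\min}}\mathbf I_{K_r}+\frac{2a_1c_1c_2}{1-2c_1}\left(\frac{2}{k_{\min}}+1-\prod_{i=1}^{d_1}\frac{k_i-2}{k_i}\right)\mathbf 1_{K_r\times K_r}.$$

If $a_1>0$, this exceeds the right-hand side of (1) in every entry, so their theorem follows. If $a_1=0$, the proof gives $\mathbf C\mathbf T=\mathbf I$ exactly. Their bound is then zero off the diagonal and must be read as a weak inequality.

The term $1-\prod_i(k_i-2)/k_i$, which is absent from (1), is the fraction of a region that lies on its boundary. It tends to one as $d_1$ grows with bounded side lengths.

## 3 CONVERGENCE OF THE PROJECTED ALGORITHM

Section 3.1 isolates the sampling rule shared by all layers, and Section 3.2 applies it to the pGMIA. Sections 3.3 and 3.4 treat additional layers and perpetual changes of projection.

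### 3.1 The CEI Rule

Let $\mathbb F\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ be indexed by a finite set $\mathcal V$, with $\boldsymbol\Sigma$ positive definite. The data consist of a value $z(i)$ and a noise variance $v(i)\ge0$ for each node $i$ in a nonempty set $D\subseteq\mathcal V$. The model treats $z(i)$ as a realization of $\mathbb F(i)+\xi_i$, where the $\xi_i\sim\mathcal N(0,v(i))$ are independent of each other and of $\mathbb F$. The posterior is

$$\mathcal N\big(\boldsymbol\mu+\boldsymbol\Lambda(z-\boldsymbol\mu_D),\ \boldsymbol\Sigma-\boldsymbol\Lambda\boldsymbol\Sigma_{D\mathcal V}\big),\qquad \boldsymbol\Lambda=\boldsymbol\Sigma_{\mathcal VD}(\boldsymbol\Sigma_{DD}+\operatorname{diag}v)^{-1}.\tag{2}$$

For positive $v$, this is the posterior that Li and Song write with precision matrices. The advantage of (2) is that it remains defined and continuous when some $v(i)$ vanish.

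Let $\mathrm{CEI}(a,c)$ be the posterior expectation of $(\mathbb F(a)-\mathbb F(c))^+$. The *CEI rule* returns two nodes,

$$a\in\arg\min_{i\in D}z(i)\qquad\text{and}\qquad b\in\arg\max_{c\in\mathcal V}\mathrm{CEI}(a,c),$$

with ties broken arbitrarily.

**LEMMA 3.1.** *Fix the prior and $D$, and apply the CEI rule to a sequence of data $(z_t,v_t)\to(z,v)$. Call node $i$ exact if $i\in D$ and $v(i)=0$. If every node that is returned infinitely often is exact, then every node is exact.*

The lemma is deterministic; see Appendix B for the proof.

### 3.2 The pGMIA

Let $\mathscr X_2$ be the set of solutions simulated so far. For $\mathbf x\in\mathscr X_2$, let $r(\mathbf x)$, $\bar Y(\mathbf x)$, and $S^2(\mathbf x)$ be the number, sample mean, and sample variance of its replications. The data at $\mathbf x$ are $\bar Y(\mathbf x)$ and $v(\mathbf x)=S^2(\mathbf x)/r(\mathbf x)$. The published algorithm divides by $S^2(\mathbf x)$, so we take it to be positive. This is automatic for continuous outputs. For other outputs, a zero sample variance is to be replaced by any fixed positive number.

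A region $\mathcal R$ is *observed* if it contains $m\ge2$ simulated solutions. Its data are

$$\bar Z(\mathcal R)=\frac1m\sum_{\mathbf x}\bar Y(\mathbf x),\qquad V(\mathcal R)=\frac{1-m/K_s}{m(m-1)}\sum_{\mathbf x}\big(\bar Y(\mathbf x)-\bar Z(\mathcal R)\big)^2+\frac1{m^2}\sum_{\mathbf x}v(\mathbf x),\tag{3}$$

where the sums run over $\mathcal R\cap\mathscr X_2$. The hyperparameters determine a Gaussian prior on the set of regions and one inside each region. We use only that these priors are nondegenerate.

Each simulation of a solution takes $r_0\ge2$ replications. The pGMIA starts from some $\mathscr P$, simulates $n_s\ge2$ solutions in each of $n_r$ regions, and computes **maximum likelihood estimates (MLEs)** of the hyperparameters. It then repeats three steps.

1. Apply the CEI rule to the regions. *Visit* the two returned regions and the region containing the current best solution $\tilde{\mathbf x}\in\arg\min_{\mathscr X_2}\bar Y$.
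2. In each visited region, simulate new solutions until at least $n_s$ have been simulated. Apply the CEI rule inside the region and simulate the two returned solutions.
3. If the user's update criterion holds, choose $\mathscr P$ by the user's selection criterion, simulate new solutions until at least $n_r$ regions are observed, and recompute the MLEs.

Both criteria in Step 3 are arbitrary. The following hypothesis is that of Li and Song.

**ASSUMPTION 1.** *Every $Y(\mathbf x)$ has a finite mean and a finite, positive variance. For each $\mathscr P$, the MLEs are computed only finitely often.*

**THEOREM 3.2.** *Under Assumption 1, with probability one, the pGMIA simulates every solution infinitely often, and $\tilde{\mathbf x}$ is a global minimizer of $y$ at all sufficiently late iterations.*

This gives Theorem 4.1 of Li and Song. The proof, in Appendix B, applies Lemma 3.1 once in each layer.

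### 3.3 Multi-layer Extension

The pGMIA+ nests several projections. Its details are in the supplement of Li and Song, so we specify the version treated here, following their Section 4.2.

The nested regions form a tree whose leaves are the solutions and whose other nodes each have at least two children. The data at a node are computed from its observed children by (3), with $K_s$ replaced by its number of children. Every iteration visits the root. A visited inner node applies the CEI rule to its children and visits the two returned, and possibly others. A visited leaf is simulated. Design points are previously unsimulated solutions, and every change of the tree is accompanied by new MLEs.

**COROLLARY 3.3.** *Under Assumption 1, the conclusion of Theorem 3.2 holds for this multi-layer algorithm.*

See Appendix C for the proof.

### 3.4 Changing the Projection Infinitely Often

There are finitely many projections, and Step 3 always recomputes the MLEs, as in Algorithms 1 and 4 of Li and Song. Assumption 1 therefore makes $\mathscr P$ eventually constant.

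One could also read the assumption as allowing Step 3 to skip the recomputation and reuse the last estimates obtained for the selected $\mathscr P$. We call this the pGMIA *with stored hyperparameters*. Its projection may change forever.

**PROPOSITION 3.4.** *Under Assumption 1, the pGMIA with stored hyperparameters satisfies the conclusion of Theorem 3.2 in each of the following cases:*

*(i) $y$ takes distinct values at distinct solutions;*

*(ii) $y$ is arbitrary, and the sum of squares in (3) is replaced by its maximum with a fixed $\gamma>0$.*

Some additional condition is necessary.

**PROPOSITION 3.5.** *There is an instance on $\{1,2,3\}^2$, with Gaussian noise and satisfying Assumption 1, in which the pGMIA with stored hyperparameters has probability at least $1/2$ of never simulating the unique optimum.*

The proofs are in Appendices C and D. The failure comes from (3). If the simulated solutions of a region have equal responses and keep being sampled under another projection, then $V(\mathcal R)$ tends to zero even though part of $\mathcal R$ is unexplored.

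## 4 CONCLUSIONS

The approximation theorem rests on the fact that no weighted degree inside a region exceeds the average by more than $2a_1/k_{\min}$. The convergence theorem rests on the fact that the CEI rule returns two noiseless nodes only when all nodes are noiseless. An implementation that changes the projection indefinitely should place a floor under the sum of squares in (3), which secures convergence for every objective and every selection criterion.

## APPENDIX A: PROOF OF THEOREM 2.1

Let $\mathbf s=\mathbf A\mathbf 1$, let $\bar s$ be the average of its entries, and put $\boldsymbol\delta=\mathbf s-\bar s\mathbf 1$ and $\eta=2a_1/k_{\min}$. The entries of $\mathbf s$ lie in $[0,2a_1]$. A path on $k$ nodes has average degree $2-2/k$, so $\bar s=\sum_{i=1}^{d_1}\theta_i(2-2/k_i)\ge2a_1-\eta$. Thus the entries of $\boldsymbol\delta$ are at most $\eta$ and sum to zero. It follows that

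$$|\boldsymbol\delta^\top\mathbf h|\le K_s\eta L\qquad\text{for all }\mathbf h\in[0,L]^{K_s}.\tag{4}$$

Indeed, the upper bound on $\boldsymbol\delta^\top\mathbf h$ is immediate, and replacing $\mathbf h$ by $L\mathbf 1-\mathbf h$ gives the lower bound.

Multiplying Kronecker products gives

$$\mathbf P\mathbf Q=\theta_0\big[(\mathbf I-\mathbf H)\otimes\mathbf 1^\top-\mathbf I\otimes\mathbf s^\top\big],\qquad \mathbf T=K_s\theta_0\big[(1-\bar s)\mathbf I-\mathbf H\big].\tag{5}$$

The symmetric matrix $\mathbf H\otimes\mathbf I$ commutes with $\mathbf Q$, and $\mathbf H\mathbf P=\mathbf P(\mathbf H\otimes\mathbf I)$. Hence $\mathbf H$ commutes with $\mathbf C$, and by (5) so does $\mathbf T$.

Equation (5) also gives $K_s^{-1}\mathbf T\mathbf P-\mathbf P\mathbf Q=\theta_0\,\mathbf I\otimes\boldsymbol\delta^\top$. Multiply on the right by $K_s^{-1}\mathbf Q^{-1}\mathbf P^\top$ and use $\mathbf P\mathbf P^\top=K_s\mathbf I$:

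$$\mathbf T\mathbf C-\mathbf I=\frac1{K_s}(\mathbf I\otimes\boldsymbol\delta^\top)\sum_{j\ge0}\mathbf W^j\mathbf P^\top .$$

The term $j=0$ vanishes because $\boldsymbol\delta^\top\mathbf 1=0$. Since $\mathbf W\mathbf P^\top=\mathbf I\otimes\mathbf s+\mathbf H\otimes\mathbf 1$, the term $j=1$ is $K_s^{-1}(\boldsymbol\delta^\top\mathbf s)\mathbf I$. By (4), its coefficient is at most $2a_1\eta\le c_2^2/k_{\min}$ in absolute value.

The entries of $\mathbf W\mathbf P^\top$ lie in $[0,c_2]$, because $\mathbf H$ has zero diagonal. Each further factor $\mathbf W$ multiplies this upper bound by at most $2c_1$. Thus the entries of $\sum_{j\ge2}\mathbf W^j\mathbf P^\top$ lie in $[0,2c_1c_2/(1-2c_1)]$. By (4), these terms contribute at most $2\eta c_1c_2/(1-2c_1)$ in absolute value to each entry, which proves (1). ∎

## APPENDIX B: PROOFS OF LEMMA 3.1 AND THEOREM 3.2

**Proof of Lemma 3.1.** Some pair $(a,b)$ is returned infinitely often. By (2), each CEI is continuous in the data, so the inequalities defining the rule pass to the limit. Under the posterior for $(z,v)$, therefore,

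$$z(a)\le z(b),\qquad \mathrm{CEI}(a,c)\le\mathrm{CEI}(a,b)\quad\text{for all }c\in\mathcal V.$$

Since $a$ and $b$ are exact, $\mathbb F(a)=z(a)$ and $\mathbb F(b)=z(b)$ under this posterior. Hence $\mathrm{CEI}(a,b)=0$, and so $\mathbb F(c)\ge z(a)$ almost surely for every $c$. A Gaussian variable that is bounded below is constant, so $\mathbb F(c)$ has posterior variance zero.

Let $\boldsymbol\lambda^\top$ be row $c$ of $\boldsymbol\Lambda$, extended by zeros outside $D$. The posterior variance is the variance of the prediction error $\mathbb F(c)-\sum_{i\in D}\lambda_i(\mathbb F(i)+\xi_i)$. Thus

$$0=(\mathbf e_c-\boldsymbol\lambda)^\top\boldsymbol\Sigma(\mathbf e_c-\boldsymbol\lambda)+\sum_{i\in D}\lambda_i^2v(i).$$

Positive definiteness forces $\boldsymbol\lambda=\mathbf e_c$. Hence $c\in D$ and $v(c)=0$. ∎

**Proof of Theorem 3.2.** By the strong law, with probability one the sample mean and variance of every replication sequence converge to their true values. Fix such an outcome. After finitely many iterations, $\mathscr P$, the priors, and $\mathscr X_2$ no longer change.

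The data $(\bar Y(\mathbf x),v(\mathbf x))$ at $\mathbf x\in\mathscr X_2$ tend to $(y(\mathbf x),0)$ if $\mathbf x$ is simulated infinitely often. Otherwise they are eventually constant with $v(\mathbf x)>0$. Thus a solution is exact if and only if it is simulated infinitely often. By (3), the region data converge as well.

*Solution layer.* Suppose that $\mathcal R$ is visited infinitely often. Every solution returned infinitely often inside $\mathcal R$ is exact, so by Lemma 3.1 all solutions of $\mathcal R$ are exact. Then $m=K_s$ and $V(\mathcal R)\to0$ in (3), so $\mathcal R$ is an exact node of the region layer.

*Region layer.* We have just verified the hypothesis of Lemma 3.1 for the regions. Hence every region is exact.

By the last term of (3), every region therefore contains an exact solution. As $\mathscr P$ is fixed, that solution can be simulated infinitely often only if its region is visited infinitely often. The solution-layer step now applies to every region, so all solutions are exact. Thus $\bar Y\to y$ on the finite set $\mathscr X$, and $\tilde{\mathbf x}$ is eventually a minimizer of $y$. ∎

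## APPENDIX C: PROOFS OF COROLLARY 3.3 AND PROPOSITION 3.4

**Proof of Corollary 3.3.** As in Appendix B, the tree and priors are eventually fixed and all data converge. By repeated use of (3), a node is exact if all leaves below it are exact, and an exact node has at least one exact leaf below it.

We show by induction on height that all leaves below a node visited infinitely often are exact. This is clear for a leaf. At an inner node, the children returned infinitely often are exact by the induction hypothesis, so Lemma 3.1 makes all its children exact. Each child then has an exact leaf below it and is therefore visited infinitely often. The induction hypothesis applies to every child, which completes the step. Apply the claim to the root. ∎

**Proof of Proposition 3.4.** Fix an outcome as in Appendix B, and restrict attention to the iterations that use one projection occurring infinitely often. Its priors are eventually constant, so the solution-layer and region-layer steps of Appendix B apply unchanged. Hence every region of this projection is eventually observed, and both terms of $V(\mathcal R)$ tend to zero.

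The second term shows that every simulated solution is simulated infinitely often. In case (i), the sum of squares in the first term therefore has a positive limit, since $m\ge2$. In case (ii), its replacement is at least $\gamma$. Either way $m=K_s$ in every region, so all solutions are simulated infinitely often. ∎

## APPENDIX D: PROOF OF PROPOSITION 3.5

Let $Y_j(\mathbf x)=y(\mathbf x)+\varepsilon N_j(\mathbf x)$, where the $N_j(\mathbf x)$ are independent standard normal variables and

$$y=\begin{pmatrix}1&3&3\\3&1&3\\4&4&0\end{pmatrix}.$$

Take $n_r=3$ and $n_s=2$, with the six off-diagonal solutions as the initial design. The regions are the rows in odd iterations and the columns in even iterations. The MLEs for each projection are computed once, when it is first adopted. We show that the third row and third column are never visited.

Consider the event that, for all $\mathbf x$ and all $j\ge r_0$, the variables $N_1(\mathbf x),\dots,N_j(\mathbf x)$ have sample mean in $[-j^{-1/3},j^{-1/3}]$ and sample variance in $[1/2,2]$. By the Gaussian tail bound and the strong law, we can fix $r_0$ so that this event has probability at least $1/2$. We work on this event and take $\varepsilon$ small. Constants in $O(\cdot)$, $\gtrsim$, and $\asymp$ are independent of $\varepsilon$, the iteration, and the outcome. In particular,

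$$\bar Y(\mathbf x)=y(\mathbf x)+O\big(\varepsilon r(\mathbf x)^{-1/3}\big),\qquad v(\mathbf x)\asymp\varepsilon^2/r(\mathbf x).\tag{6}$$

We say that *condition $(G_t)$* holds at the start of iteration $t$ if $r(\mathbf x)\asymp t$ on $\mathscr X_2$, and $\mathscr X_2$ is the initial design for $t=1$ and is $\mathscr X\setminus\{(3,3)\}$ for $t\ge2$. Under $(G_t)$, each region is either fully simulated or has two simulated solutions with equal responses. Thus (3) and (6) give

$$\bar Z=\mathbf z^0+O(\varepsilon t^{-1/3}),\qquad V(\mathcal R)=O(\varepsilon^2t^{-2/3}),\qquad V(\mathcal R)\gtrsim\varepsilon^2/t.\tag{7}$$

Here $\mathbf z^0$ is $(3,3,4)$ for $t=1$, $(8/3,8/3,3)$ for even $t$, and $(7/3,7/3,4)$ for odd $t\ge3$.

**The fitted priors.** Let $\mathbf B$ be the adjacency matrix of the three-node path. The estimation scheme of Li and Song [2024, Section 3.2] first fits the mean $\beta$ and precision matrix $\alpha(\mathbf I-\rho\mathbf B)$ to the region data. It then fits a solution-layer precision matrix $\alpha'(\mathbf I-\rho'\mathbf B)$, keeping $\beta$ and requiring $\alpha'=\alpha/(3-6\rho')$. Following their treatment of strict constraints, we keep $\rho,\rho'\ge0$ a fixed margin below $1/2$.

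The two fits take place under $(G_1)$ and, as shown below, $(G_2)$. With $u=1/\alpha+\varepsilon^2$, the model covariance of the region data has eigenvalues $\asymp u$. Since $\mathbf z^0$ is not constant, minus twice the log-likelihood equals

$$3\log u+q+O(1),\qquad\text{where }q\asymp(1+\beta^2)/u.$$

Comparison with $(\alpha,\beta)=(1,0)$ shows that an MLE has $u\asymp1$ and $\beta=O(1)$. Hence $\alpha,\alpha'\asymp1$. All priors therefore have bounded means and covariance eigenvalues $\asymp1$.

**The size of CEI.** Let $a$ be the first node returned by the rule. For $c\ne a$, let $\Delta_c$ and $\omega_c^2$ be the posterior mean and variance of $\mathbb F(c)-\mathbb F(a)$. Then

$$\mathrm{CEI}(a,c)=\omega_c\,g(\Delta_c/\omega_c),\qquad g(p)=\int_0^\infty s\,\phi(s+p)\,ds,$$

where $\phi$ is the standard normal density. The function $g$ is positive and decreasing, and $g(p+w)\le e^{-w^2/2}g(p)$ for $p,w\ge0$.

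Suppose that all three nodes are observed, with bounded values and noise variances $O(\varepsilon^2)$. The posterior mean is $z-(\operatorname{diag}v)(\boldsymbol\Sigma+\operatorname{diag}v)^{-1}(z-\boldsymbol\mu)$. The posterior precision $\boldsymbol\Sigma^{-1}+(\operatorname{diag}v)^{-1}$ lies between $(\operatorname{diag}v)^{-1}$ and $2(\operatorname{diag}v)^{-1}$ in the positive semidefinite order. Therefore

$$\Delta_c=z(c)-z(a)+O(\max v),\qquad \omega_c^2\asymp v(a)+v(c).\tag{8}$$

**Under $(G_t)$, exactly the first two regions are visited.** By (7), the rule's first node $a$ is one of these two regions; let $c$ be the other. By (7) and (8), there is a constant $L$ such that

$$\omega_3/\omega_c\le Lt^{1/6},\qquad \Delta_c/\omega_c\le Lt^{1/6},\qquad \Delta_3/\omega_3\ge t^{1/3}/(L\varepsilon).$$

For small $\varepsilon$, uniformly in $t\ge1$, it follows that

$$\frac{\mathrm{CEI}(a,3)}{\mathrm{CEI}(a,c)}\le Lt^{1/6}\exp\left(-\frac12\Big(\frac{t^{1/3}}{L\varepsilon}-Lt^{1/6}\Big)^2\right)<1.$$

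By (6), the current best solution also lies in one of the first two regions. This proves the claim.

**Condition $(G_t)$ always holds.** It holds for $t=1$, so the first iteration visits rows 1 and 2. In each, the two simulated solutions have equal responses and CEI $O(\varepsilon)$. The unsimulated diagonal solution has $\Delta=O(1)$ and $\omega^2\ge1/\alpha'$, the conditional variance given the other two nodes. Its CEI is thus $\gtrsim1$, and it is simulated. Every row and column now has two simulated solutions, so no further design points are ever added. This gives $(G_2)$.

Consider any later visit to one of the first two rows or columns. The rule's first node $a$ is the diagonal solution. The other two solutions $c,c'$ have $\Delta_c,\Delta_{c'}\in[1,4]$. If $\omega_c>4\omega_{c'}$, then $\Delta_c/\omega_c<\Delta_{c'}/\omega_{c'}$, so $c$ has the larger CEI. By (6) and (8), $c'$ can therefore be chosen only when

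$$r(c)\gtrsim\min\{r(a),r(c')\}.$$

In $j$ such visits to a given row or column, one of its two off-diagonal solutions, say $c'$, is chosen at least $j/2$ times. Just before the last of those choices, both $r(a)$ and $r(c')$ are at least $r_0j/2$. Hence all three solutions have $\gtrsim j$ replications after the $j$ visits.

Now suppose that $(G_1),\dots,(G_{t-1})$ hold, with $t\ge3$. Each solution other than $(3,3)$ lies in one of the first two rows or columns, and each of these has been visited at every other iteration. Thus $r(\mathbf x)\gtrsim t$ for all eight solutions, while $r(\mathbf x)=O(t)$ trivially. The constants come from the preceding paragraph and do not depend on those in the induction hypothesis. The solution $(3,3)$ has not been simulated, so $(G_t)$ holds.

By induction, the unique optimum $(3,3)$ is never simulated. ∎

## REFERENCES

Harun Avci, Barry L. Nelson, Eunhye Song, and Andreas Wächter. n.d. Dice and slice simulation optimization for high-dimensional discrete problems. *European Journal of Operational Research*.

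Julien Bect, François Bachoc, and David Ginsbourger. 2019. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25, 4A, 2883–2919. arXiv:1608.01118.

Peter Frazier, Warren Powell, and Savas Dayanik. 2009. The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing* 21, 4, 599–613.

Xinru Li and Eunhye Song. 2024. Projected Gaussian Markov improvement algorithm for high-dimensional discrete optimization via simulation. *ACM Transactions on Modeling and Computer Simulation* 34, 3, Article 14.

Fabian Michel and Markus Siegle. 2024. Formal error bounds for the state space reduction of Markov chains. arXiv:2403.07618.

Peter Salemi, Eunhye Song, Barry L. Nelson, and Jeremy Staum. 2019. Gaussian Markov random fields for discrete optimization via simulation: Framework and algorithms. *Operations Research* 67, 1, 250–266.

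Dmitry Yarotsky. 2013. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization* 56, 4, 1773–1790. arXiv:1109.1320.
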